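# The Minimax Value of Labeled and Unlabeled Examples near a Two-Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two equiprobable classes in $\mathbb R^d$ whose densities are perturbations, of size $\epsilon$, of unit-covariance Gaussians with unknown means at distance $2s$. For this problem Sinha and Belkin obtained excess error $O(\epsilon)$ from a few labels and about $d^3/\epsilon^3$ unlabeled examples.

We determine the minimax excess error for all numbers $l\ge1$ of labeled and $u\ge0$ of unlabeled examples. For $L^1$ perturbations with $\epsilon\le1$, $d\ge2$ and bounded $s$, it is, up to dimension-free constants,

$$\epsilon+s\bar\Phi(s\sqrt l)+\min\Big\{s,\ \frac{d}{sl+s^3\min(u,d/\epsilon^2)}\Big\},$$

where $\bar\Phi$ is the normal tail. For fixed $s$, therefore, $O(d/\epsilon)$ unlabeled examples suffice. For fixed $d,s$ and small $\epsilon$, we also find the minimax order under Sobolev perturbations. Smoothness alone yields no rate of convergence to the Bayes error. A moment bound on the perturbation does yield one, with a phase transition in the order of the moment. Our rules know the constants that define the model, and we make no claim about running time.

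## 1 Introduction

When each class is one component of an identifiable mixture, unlabeled examples can locate the decision regions, and labels are needed only to name them. Castelli and Cover [4] and Ratsaby and Venkatesh [13] showed that the probability of naming them wrongly is exponentially small in the number of labels. For an exact, symmetric pair of Gaussians and large enough samples, Ţifrea, Yüce, Sanyal and Yang [15] found the minimax rate.

Sinha and Belkin [14] asked how much of this survives when the mixture only approximates the truth. They described a fast phase that stops at the size of the perturbation, followed by a slow nonparametric phase. They gave no matching lower bounds. Robust estimation of misspecified mixtures has since been studied for density and parameter losses, for example in [12]. Nonparametric classification rates are known from [19, 2], and the effect of tails is studied in [8, 3] and, for densities, in [9]. To our knowledge, the joint dependence of the excess error on the two sample sizes and the size of the imperfection has not been determined.

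This paper determines it for two equiprobable classes near unit-covariance Gaussians. For $L^1$ perturbations and bounded separation, the answer is also sharp in the dimension and the separation. For small Sobolev perturbations in a fixed dimension and at a fixed separation, it covers the nonparametric phase as well.

Section 2 recalls the closest results and states ours. Section 3 describes the resulting regimes. The proofs are in the Appendix.

## 2 Minimax Value of Labeled and Unlabeled Examples

The label $Y$ is uniform on $\{1,-1\}$, and the corresponding class densities are $p_1,p_2$. We observe $l$ labeled and $u$ unlabeled examples, all independent. Put $p=(p_1+p_2)/2$ and $D=(p_1-p_2)/2$. A classifier $\gamma$ has error $\frac12-\frac12\int\gamma D$ and excess error

$$\mathcal E(\gamma)=P_{error}-P_{Bayes}=\int|D|\,1\{\gamma D<0\}.$$

Write $\phi$ for the standard normal density in any dimension. The model densities are $f_i=\phi(\cdot-\theta_i)$, where $\theta=(\theta_1,\theta_2)=(m+sv,m-sv)$. The center $m$ and the unit vector $v$ are unknown. The two closest results follow. Neither is used in our proofs.

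**Theorem 2.1 (as stated by Sinha and Belkin [14, Theorem 2.5]).** *Suppose $p_i\in C^\infty$ and $\|p_i-f_i\|_{H^{d/2}}\le\epsilon$. With $u=O\big(\frac{d^2}{\eta^3\delta}(d\log\frac1\eta+\log\frac1\delta)\big)$ and confidence $1-\delta$, the excess error falls exponentially in $l$ to the level $O(\eta+\epsilon)$. It then tends to zero at the rate $O(l^{-1/2})$.*

**Theorem 2.2 (Ţifrea et al. [15]).** *Suppose $p_i=f_i$, $m=0$ and $d\ge2$. Under sample size conditions that include $u\gtrsim s^{-6}d\log(du)$ and $l\gtrsim s^{-2}\log u$, the minimax excess error of linear rules has order $e^{-s^2/2}\min\{s,d/(sl+s^3u)\}$.*

In [14] the Sobolev bound is taken to imply the same bound in $L^1$ and $L^\infty$. On $\mathbb R^d$ it implies neither, so we distinguish three classes. Each consists of the pairs $(p_1,p_2)$ such that, for some $m,v$, both differences $g=p_i-f_i$ satisfy the stated condition.

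- $\mathcal L(\epsilon)$: $\|g\|_1\le\epsilon$.
- $\mathcal H_\beta(\epsilon)$: $\|g\|_{H^\beta}\le\epsilon$.
- $\mathcal S_{\beta,k}(\epsilon)$: $\|g\|_*:=\max\{\|g\|_{H^\beta},\ \|g\|_\infty,\ \int(1+|x|)^k|g|\}\le\epsilon$.

Here $\|g\|_{H^\beta}^2=\int(1+|\xi|^2)^\beta|\mathcal Fg(\xi)|^2d\xi$, with $\mathcal F$ the unitary Fourier transform. The literal hypothesis of [14] is $\mathcal H_{d/2}(\epsilon)$. Its working hypothesis is $\mathcal S_{d/2,0}(\epsilon)$, which is contained in $\mathcal L(\epsilon)$.

For a class $\mathcal P$, let $\mathcal R(\mathcal P)=\inf\sup_{\mathcal P}\mathbb E\,\mathcal E$. The infimum is over all learning rules. They may be randomized and may depend on $s,\epsilon,\beta,k$.

### 2.1 Perturbations of Small Mass

Put

$$\bar u=\min\{u,d/\epsilon^2\},\qquad n_{\rm eff}=l+s^2\bar u,\qquad \alpha=\epsilon/s^2,$$

with the convention $1/0=\infty$.

We use minimum distance estimation [7]. The *unlabeled fit* is the $(\hat m,\hat v)$ that minimizes, to within $1/u$, the largest difference between the empirical and model probabilities of a halfspace. The *labeled fit* does the same, to within $1/l$, over the sets $H\times\{y\}$ with $H$ a halfspace. Either fit defines $\hat\gamma(x)=\operatorname{sign}\langle\hat v,x-\hat m\rangle$.

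**Strategy 1:**

1. If $l\ge s^2\bar u$, return $\hat\gamma$ from the labeled fit.
2. Otherwise compute the unlabeled fit, and keep $l'=\min\{l,\lceil s^{-2}\alpha^{-1/3}\rceil\}$ labeled examples.
3. Clip each $T_i=Y_i\langle\hat v,X_i-\hat m\rangle$ to $[-sl'/20,sl'/20]$. Return $\hat\gamma$ or $-\hat\gamma$ according to the sign of the clipped sum, breaking ties at random.

Step 3 is a version of Huber's clipped likelihood ratio test [11].

**Theorem 2.3.** *Let $d\ge2$, $0<s\le S$, $0\le\epsilon\le1$, $l\ge1$ and $u\ge0$. With constants depending only on $S$,*

$$\mathcal R(\mathcal L(\epsilon))\asymp\epsilon+s\bar\Phi(s\sqrt l)+\min\Big\{s,\frac d{s\,n_{\rm eff}}\Big\}.$$

*Strategy 1 attains the upper bound, which also holds for $d=1$.*

The next corollary compares directly with Theorem 2.1. It also identifies the constant in front of $\epsilon$.

**Corollary 2.4.** *Fix $s>0$.*

*(a) There are $C,\epsilon_0>0$, depending only on $s$, and a rule with the following property. If $\epsilon\le\epsilon_0$, $\eta,\delta\in(0,\frac12)$, and*

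$$u\ge C\,\frac{d+\log(1/\delta)}\eta,\qquad l\ge C\log(1/\delta),$$

*then on $\mathcal L(\epsilon)$ its excess error is at most $\epsilon+C\epsilon^2+\eta$ with probability at least $1-\delta$.*

*(b) As $\epsilon\to0$, $\mathcal R(\mathcal L(\epsilon))\ge(1-o(1))\epsilon$ uniformly in $l,u,d$. If also $\bar\Phi(s\sqrt l)+d/(l+u)=o(\epsilon)$, then $\mathcal R(\mathcal L(\epsilon))=(1+o(1))\epsilon$.*

### 2.2 Smooth Perturbations

In this subsection $d\ge1$, $s,\beta>0$ and $k\ge0$ are fixed, and $0<\epsilon\le\epsilon_0$. The threshold $\epsilon_0>0$ and the constants in $\asymp$ depend only on $d,s,\beta,k$. We first settle what the hypotheses of Theorem 2.1 allow.

**Proposition 2.5.** *(a) For all $l\ge1$ and $u\ge0$,*

$$\mathcal R(\mathcal H_\beta(\epsilon))\asymp\bar\Phi(s\sqrt l)+\frac1{l+u}+\epsilon\log^{d/4}(1/\epsilon).$$

*(b) For every learning rule, every choice of $u=u(l)$ and every positive sequence $t_l\to0$, some fixed pair of $C^\infty$ densities in $\mathcal S_{\beta,0}(\epsilon)$ has $\limsup_l\mathbb E\,\mathcal E/t_l=\infty$.*

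Thus the level $O(\epsilon)$ in Theorem 2.1 needs a logarithmic correction if no $L^1$ bound is assumed. Its final clause, read as an upper bound, needs a further hypothesis. A moment of any order $k>0$ is enough.

Put $N=2+l\epsilon$ and $k_*=d+d^2/(2\beta)$, and define

$$r(N)=\begin{cases}N^{-\beta/(2\beta+d)}&k>k_*,\\ N^{-\beta/(2\beta+d)}\sqrt{\log N}&k=k_*,\\ N^{-k/(k+kd/\beta+k_*)}&0\le k<k_*.\end{cases}$$

For integers $j\ge0$ let

$$h_j=(N2^{jk})^{-1/(2\beta+d)},\qquad r_j=2^{jd/2}h_j^\beta.$$

Let $J$ be the largest $j$ with $2^{jk}r_j\le1$. Fix a bounded kernel $K$ supported on $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$.

**Strategy 2:**

1. If $k=0$ or $l\epsilon<1$, use Strategy 1. Otherwise compute the labeled fit $\hat\theta$ from half of the labeled examples.
2. Choose orthonormal coordinates in which $\hat m=0$ and $\hat v=e_1$, and let $o$ denote the old origin. Put $\omega(x)=1+\min\{|x|,|x-o|\}$ and $A_j=\{2^j\le\omega<2^{j+1}\}$.
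3. Let $\Sigma_x$ be the diagonal matrix of the signs of the coordinates of $x$, with $\operatorname{sign}0=1$. For $x\in A_j$, put $K_x(y)=h_j^{-d}K(\Sigma_x(y-x)/h_j)$ if $j\le J$, and $K_x=0$ otherwise.
4. Write $D_{\hat\theta}=(\hat f_1-\hat f_2)/2$ for the fitted version of $D$. Using the remaining $l_2$ labeled examples, return the sign of
$$\hat D(x)=D_{\hat\theta}(x)+\frac1{l_2}\sum_iY_iK_x(X_i)-\int K_xD_{\hat\theta}.$$

Kernel correction of a parametric fit appears in Hjort and Glad [10], and location-dependent smoothing for classification in [8, 3]. Our windows point away from the fitted center. The Gaussian density anywhere in the window is then at most a constant times its value at $x$, even far in the tails.

**Theorem 2.6.** *For all $l\ge1$, $u\ge0$ and $0<\epsilon\le\epsilon_0$,*

$$\mathcal R(\mathcal S_{\beta,k}(\epsilon))\asymp\bar\Phi(s\sqrt l)+\frac1{l+u}+\epsilon\,r(2+l\epsilon).$$

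*Strategy 2 attains the upper bound.*

## 3 Discussion of the Regimes

### 3.1 Before the plateau

For fixed $s$, the minimax error on $\mathcal L(\epsilon)$ has order $\bar\Phi(s\sqrt l)+d/(l+u)+\epsilon$. The first term reaches $\epsilon$ at $l\sim2s^{-2}\log(1/\epsilon)$. The second reaches it at $l+u\asymp d/\epsilon$. This replaces the threshold of about $d^3/\epsilon^3$ in [14], and it is optimal.

### 3.2 On the plateau

On $\mathcal L(\epsilon)$, no amount of further data lowers the order below $\epsilon$. On $\mathcal S_{\beta,k}(\epsilon)$ with $k>0$, the plateau ends, but only at $l\asymp1/\epsilon$. The labels collected between $\log(1/\epsilon)$ and $1/\epsilon$ therefore do not change the order once $u\gtrsim1/\epsilon$.

### 3.3 After the plateau

For $l\epsilon\ge1$, the order in Theorem 2.6 is $\epsilon\,r(2+l\epsilon)$, whatever $u$ is. At the smoothness $\beta=d/2$ of [14], it equals $\epsilon(l\epsilon)^{-1/4}$ for $k>2d$ and $\epsilon(l\epsilon)^{-k/(3k+2d)}$ for $k<2d$. If $k>d$, the exponents approach those of $\sqrt{\epsilon/l}$ as $\beta$ grows.

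The hardest distributions put the perturbation in the Gaussian tail, where it can erase the margin. To arrange this, the lower bound uses the freedom to move $m$ away from the origin.

### 3.4 Weak separation

In $n_{\rm eff}$, an unlabeled example counts as $s^2$ labels, and only the first $d/\epsilon^2$ of them count. Let $s\le\frac12$ and let $u$ be unlimited.

- If $\epsilon\le s^3$, then $O(s^{-2}\log(1/\epsilon))$ labels give error $O(\epsilon)$ in any dimension.
- If $s^3\ll\epsilon\ll s$, that error requires order $d/(s\epsilon)$ labels, as many as with no unlabeled data.
- If $\epsilon\ge s^2$, unlabeled data do not change the minimax order for any $l$.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They depend only on $S$ in A.1–A.3, on $s$ in A.4, and on $d,s,\beta,k$ afterwards. Let $|\theta-\theta'|=\max_i|\theta_i-\theta_i'|$. The model versions of $p,D,\mathcal E$ are written $f_\theta,D_\theta,\mathcal E_\theta$. Thus

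$$f_\theta(x)=\phi(x-m)e^{-s^2/2}\cosh(s\langle v,x-m\rangle),\qquad D_\theta=f_\theta\tanh(s\langle v,x-m\rangle).$$

### A.1 Three lemmas

**Lemma A.1.** *On $\mathcal L(\epsilon)$, every classifier satisfies $\mathcal E\le\mathcal E_\theta+\epsilon$ and $\mathcal E_\theta\le s$. Moreover $\mathcal E_\theta(\hat\gamma)\le s\Delta^2/2$, where $\Delta^2=|\hat v-v|^2+|\hat m-m|^2$.*

*Proof.* Since $\|D-D_\theta\|_1\le\epsilon$, the true and model errors of any classifier differ by at most $\epsilon/2$. Also $\|D_\theta\|_1=1-2\bar\Phi(s)\le s$.

Put $\kappa=\langle\hat v,v\rangle$ and $b=\langle\hat v,\hat m-m\rangle$. The model error of $\hat\gamma$ is $Q(s\kappa,b)$, where $Q(x,b)=\frac12-\frac12\int_{-x}^x\phi(t+b)\,dt$. This function is even in $b$, with $|\partial_xQ|\le1$ and $|\partial_b^2Q|\le|x|$. Hence $Q(s\kappa,b)-Q(s,0)\le s(1-\kappa)+sb^2/2\le s\Delta^2/2$. ∎

**Lemma A.2.** *On $\mathcal L(\epsilon)$, each fit from $n$ examples has an associated variable $W\ge0$ with $\Pr\{W>C\sqrt{(d+t)/n}\}\le e^{-t}$ for all $t>0$, and hence $\mathbb EW^2\le Cd/n$, such that:*

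- *the labeled fit satisfies $\min\{1,|\hat\theta-\theta|\}\le C(\epsilon+W)$;*
- *the unlabeled fit, oriented so that $\langle\hat v,v\rangle\ge0$, satisfies $\min\{1,\Delta\}\le C(\epsilon+W)/s^2$.*

*Proof.* Over a class of VC dimension $V$, the expected maximal deviation of empirical from true probabilities is at most $C\sqrt{V/n}$ [17, Section 8.3]. Let $W$ be $1/n$ plus twice this deviation. The bounded differences inequality gives the tail bound. By the triangle inequality, the models $\hat\theta$ and $\theta$ differ by at most $\lambda=\epsilon+W$ on every set used in the fit.

For the labeled fit, the halfspace bisecting $\theta_i$ and $\hat\theta_i$ gives $\frac12-\bar\Phi(|\hat\theta_i-\theta_i|/2)\le\lambda$. This proves the first claim.

For the unlabeled fit, every centered one-dimensional projection of a model mixture has an even density that is at least $e^{-S^2/2}\phi$. The halfspace through $m$ with normal $\hat m-m$ therefore gives $\min\{1,|\hat m-m|\}\le C\lambda$. So translating the fitted mixture to center $m$ changes its probabilities by at most $C\lambda$.

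For a unit vector $w$, the function $\exp(-\langle w,x-m\rangle^2/2)$ is an average of indicators of slabs. Its mean under $f_\theta$ is $2^{-1/2}\exp(-s^2\langle w,v\rangle^2/4)$. Consequently $s^2|\langle w,v\rangle^2-\langle w,\hat v\rangle^2|\le C\lambda$. The supremum of the left side over $w$ is $s^2\sqrt{1-\langle v,\hat v\rangle^2}\ge s^2|\hat v-v|/\sqrt2$. ∎

The third lemma collects forms of the arguments of Le Cam and Assouad; see [16].

**Lemma A.3.** *(i) If two members of a class give data laws at total variation distance $t$, then*

$$\mathcal R\ge\tfrac12(1-t)\int_{DD'<0}\min\{|D|,|D'|\}.$$

*(ii) Suppose a family has a common marginal $p$ and $D=D_*+\sum_i\sigma_i\psi_i$, with $\sigma_i=\pm1$. Assume the sets $\{\psi_i\ne0\}$ are disjoint and $D_*$ vanishes on them. If $l\int\psi_i^2/p\le1/8$, then for every rule and every $u$, the expected loss on $\{\psi_i\ne0\}$, averaged over independent uniform signs, is at least $\|\psi_i\|_1/4$.*

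*Proof.* At a point where $DD'<0$, the predicted label is a test between the two laws. Its two error probabilities sum to at least $1-t$. Integration gives (i).

For (ii), fix the other signs. The squared Hellinger distance for one labeled example is $\int(\sqrt{p+\psi_i}-\sqrt{p-\psi_i})^2\le2\int\psi_i^2/p$. For an unlabeled example it is zero. Subadditivity gives $t\le1/2$, and the same testing argument applies. ∎

### A.2 Upper bound in Theorem 2.3

Every rule has excess error at most $\epsilon+s$. For the labeled fit, $\Delta\le C|\hat\theta-\theta|/s$. Lemmas A.1 and A.2 give

$$\mathbb E\,\mathcal E\le\epsilon+C\min\{s,\epsilon^2/s\}+Cd/(sl).\tag{1}$$

Since $\min\{s,\epsilon^2/s\}\le\epsilon$, this settles the case $l\ge s^2\bar u$. In the other case it suffices to show that Steps 2 and 3 give

$$\mathbb E\,\mathcal E\le\epsilon+Cs\bar\Phi(s\sqrt l)+C(d/u+\epsilon^2)/s^3.\tag{2}$$

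This is trivial if $\alpha>1$, so assume $\alpha\le1$.

Condition on the unlabeled sample. The rule is invariant under $\hat v\mapsto-\hat v$, so take $\kappa=\langle\hat v,v\rangle\ge0$. Put $z=s\sqrt{l'}$. We claim that

$$\Pr\{\text{clipped sum}\le0\}\le C(\bar\Phi(z)+\Delta^2+\alpha^2).\tag{3}$$

We may assume $\Delta\le1/10$, $z\ge1$ and $l'\ge l_0$ for a large constant $l_0(S)\ge100$. Otherwise the right side exceeds one for suitable $C$.

*Gaussian examples.* Under the model, $T_i=s\kappa+\xi_i-bY_i$, where $\xi_i$ is standard normal and independent of $Y_i$, and $|b|\le\Delta$. The probability that any term is clipped is at most $2l'\exp(-z^2l'/3200)\le e^{-z^2}$.

Let $V=\sum_iY_i/\sqrt{l'}$. The unclipped sum is nonpositive with probability

$$\mathbb E\,\bar\Phi(z\kappa-bV)\le\bar\Phi(z\kappa)+b^2\le\bar\Phi(z)+z(1-\kappa)\phi(z\kappa)+b^2\le\bar\Phi(z)+C\Delta^2.$$

The first inequality is Taylor's formula with $\mathbb EV=0$ and $\mathbb EV^2=1$.

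*One or two arbitrary examples.* These contribute at least $-sl'/10$. Unless clipping occurs among the Gaussian terms, failure requires their sum to fall below its mean by at least $(l'-2)s\kappa-sl'/10\ge0.87sl'$. That sum is sub-Gaussian with variance proxy $1.01l'$. So failure has probability at most $2e^{-z^2/3}$.

*The true law.* Write the law of a labeled example as $A+B$, where the nonnegative measure $A$ is at most the model law and $B\ge0$ has mass at most $\epsilon$. Expand $(A+B)^{\otimes l'}$. The terms with three or more factors $B$ have total mass at most $(l'\epsilon)^3$. Since $l'\epsilon=z^2\alpha$, the failure probability is at most

$$\bar\Phi(z)+C\Delta^2+e^{-z^2}+2(z^2\alpha+z^4\alpha^2)e^{-z^2/3}+z^6\alpha^3.$$

Now $2z^2\alpha e^{-z^2/3}\le\alpha^2+z^4e^{-2z^2/3}\le\alpha^2+C\bar\Phi(z)$. Also $z^2\le\alpha^{-1/3}+S^2$, so $z^6\alpha^3\le C\alpha^2$. This proves (3).

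If $l'<l$, then $z^2\ge\alpha^{-1/3}$ and $\bar\Phi(z)\le C\alpha^2$. By Lemma A.1, the conditional expected excess error is thus at most

$$\epsilon+Cs\big(\bar\Phi(s\sqrt l)+\min\{1,\Delta^2\}+\alpha^2\big).$$

Lemma A.2 now gives (2). ∎

### A.3 Lower bound in Theorem 2.3

We bound the risk below by each term in turn. Take $m=0$ and write $f_v=f_\theta$.

*The term $s\bar\Phi(s\sqrt l)$.* The models $v$ and $-v$ have the same marginal. Their data laws are at total variation distance $1-2\bar\Phi(s\sqrt l)$. Apply Lemma A.3(i) with $\|D_\theta\|_1\ge cs$.

*The term $\epsilon$.* Choose a slab $A=-A$ of $f_v$-mass $\epsilon/2$. Split it into $2M$ sets $A_i,A_i'$ of equal mass. Keep the marginal $f_v$, and on $A$ replace $D_\theta$ by $\sum_i\sigma_if_v(1_{A_i}-1_{A_i'})$. Then $\int D=0$, $|D|\le f_v$ and $\|D-D_\theta\|_1\le\epsilon$, so these distributions lie in $\mathcal L(\epsilon)$. For large $M$, Lemma A.3(ii) gives $\mathcal R\ge\epsilon/8$.

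*The last term.* For a small constant $c_0\le1/4$, put

$$t^2=c_0\min\{1,d/(s^2n_{\rm eff})\},\qquad v_\sigma=\big(\sqrt{1-t^2},\ t\sigma/\sqrt{d-1}\big),\qquad\sigma\in\{\pm1\}^{d-1}.$$

We use a standard calculation (compare [18]). Since $f_v\ge e^{-S^2/2}\phi$ and $\int f_vf_{v'}/\phi=\cosh(s^2\langle v,v'\rangle)$,

$$\chi^2(f_v\|f_{v'})\le2e^{S^2/2}\big(\cosh s^2-\cosh(s^2\langle v,v'\rangle)\big)\le Cs^4|v-v'|^2.\tag{4}$$

If $u\le d/\epsilon^2$, use the exact models $v_\sigma$. Neighboring sign vectors have $|v_\sigma-v_{\sigma'}|^2=4t^2/(d-1)$. By (4), their data laws have Kullback–Leibler divergence at most $C(ls^2+us^4)t^2/d\le1/2$.

If $u>d/\epsilon^2$, we hide the change of marginal inside the perturbation, in the spirit of [7, 5]. Take

$$p_{1,2}=f_{e_1}\big(1\pm\tanh(s\langle v_\sigma,x\rangle)\big).$$

These are densities by symmetry. By (4), their $L^1$ distances from the Gaussians with means $\pm sv_\sigma$ are at most $Cs^2t\le\epsilon$. All marginals coincide. Since $(\log\cosh)''\le1$, neighbors have divergence at most $s^2|v_\sigma-v_{\sigma'}|^2/2$ per labeled example. The total is again at most $1/2$.

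In both families $|D_\sigma|\ge c\phi\tanh(s|\langle v_\sigma,x\rangle|)$. The functions $D_\sigma,D_{\sigma'}$ have opposite signs on a wedge whose angle has order $|v_\sigma-v_{\sigma'}|$. Integrate over the middle third of this wedge, at distances between 1 and 2 from its edge. For every classifier this gives

$$\mathcal E_\sigma(\gamma)+\mathcal E_{\sigma'}(\gamma)\ge cs|v_\sigma-v_{\sigma'}|^2.$$

Given the learned $\gamma$, let $\hat\sigma$ minimize $\sigma'\mapsto\mathcal E_{\sigma'}(\gamma)$. Then $2\mathcal E_\sigma(\gamma)\ge cs|v_\sigma-v_{\hat\sigma}|^2$. By Pinsker's inequality, each coordinate of $\hat\sigma$ is wrong with average probability at least $1/4$. Hence $\mathcal R\ge cst^2$. ∎

### A.4 Proof of Corollary 2.4

(a) Compute the unlabeled fit and return whichever of $\pm\hat\gamma$ makes fewer errors on the labeled sample. With probability at least $1-\delta/2$ we have $W^2\le c\eta$, where $c$ can be made as small as we wish.

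By Lemmas A.1 and A.2, the correctly oriented classifier then has excess error at most $\epsilon+C\epsilon^2+\eta$. Its error is at most $\bar\Phi(s)+s\Delta^2/2+\epsilon/2$, which is bounded away from $1/2$ when $c$ and $\epsilon_0$ are small. By Hoeffding's inequality it is selected with probability at least $1-\delta/2$.

(b) The upper bound follows from (1) when $l\ge u$ and from (2) otherwise.

For the lower bound, take $m=0$ and $v=e_1$. Fix $w>0$, and put $B=\{w\le x_1\le2w\}$ and $q=\lceil2\epsilon^{-1}\int_Bf_1\rceil$. Split $B$ into $M$ groups of $q$ cells, all of equal $f_1$-mass. Choose one cell from each group, uniformly and independently, and call their union $A$.

Set $(p_1,p_2)=(0,2f_\theta)$ on $A$ and $(2f_\theta,0)$ on $-A$, and leave the model unchanged elsewhere. These are densities, the marginal is $f_\theta$, and $\|p_i-f_i\|_1=2q^{-1}\int_Bf_1\le\epsilon$.

Fix $x\in B$. With probability at least $1-2l/M$, no labeled example falls in its group or the reflection of that group. On this event the data are independent of the cell chosen in that group. Predicting $1$ at $x$ then costs $f_\theta(x)/q$ on average. Predicting $-1$ costs at least $(1-1/q)f_\theta(x)\tanh(sw)$, which is larger when $\epsilon$ is small. The situation on $-B$ is symmetric. Letting $M\to\infty$,

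$$\mathcal R\ge\frac2q\int_Bf_\theta\ge\frac{(1-o(1))\,\epsilon}{1+\tanh(2sw)}.$$

Finally let $w\to0$. ∎

### A.5 Upper bound in Theorem 2.6

The sequence $2^{jk}r_j$ increases geometrically and starts below one, so $2^{Jk}r_J\asymp1$. The sequence $r_j$ is also geometric. It is decreasing, constant or increasing according as $k>k_*$, $k=k_*$ or $k<k_*$. Solving for $J$ gives

$$r^2:=\sum_{j\le J}r_j^2\asymp r(N)^2,\qquad N^{-1/2}\le r\le C.\tag{5}$$

If $k=0$ or $l\epsilon<1$, then $r\asymp1$ and Theorem 2.3 applies. Assume from now on that $k>0$ and $l\epsilon\ge1$. Then $1/l\le3\epsilon/N\le3\epsilon r^2$. We prove $\mathbb E\,\mathcal E\le C\epsilon r$, working in the coordinates of Strategy 2 with $\hat f=f_{\hat\theta}$.

**Step 1: absorbing the bias of the fit.** Let $C_1$ be the constant for the labeled fit in Lemma A.2. Take $\epsilon_0\le1/(4C_1)$ and put $\Lambda=C_1W$, so that $\mathbb E\Lambda^2\le C/l$. The event $\Lambda>1/2$ has probability at most $C/l\le C\epsilon r$. Condition on a first half-sample with $\Lambda\le1/2$.

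The segment from $\theta$ to $\hat\theta$ contains a pair of means $\tilde\theta$ with $|\tilde\theta-\theta|\le C_1\epsilon$ and $|\tilde\theta-\hat\theta|\le\Lambda$. Their separation need not be $2s$. Let $\tilde f_1,\tilde f_2$ be the corresponding Gaussians, $\tilde f$ their average and $D_{\tilde\theta}$ half their difference. Put

$$g=D-D_{\tilde\theta},\qquad g_0=D_{\tilde\theta}-D_{\hat\theta},\qquad G=\sum_i|p_i-\tilde f_i|+(\tilde f-\hat f)^2/\hat f.$$

The Gaussian likelihood ratio gives $|\tilde f_i-\hat f_i|\le C\Lambda e^{|x|}\hat f$. All the means lie within $s+1$ of $0$. Therefore

$$\|g\|_{H^\beta}+\int\omega^k|g|\le C\epsilon,\qquad\int\omega^kG\le C(\epsilon+\Lambda^2),\qquad|g|\le G,\qquad p\le2\hat f+G.\tag{6}$$

**Step 2: the smoothing bias.** Write $K\psi(x)=\int K_x\psi$ and $b=g-Kg$. On the part of $A_j$ in one orthant, $K$ acts as a convolution. For $j\le J$, Plancherel's identity and the vanishing moments give

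$$\|b\|_{L^2(A_j)}^2\le C\int\min\{1,h_j|\xi|\}^{2\beta+2}|\mathcal Fg|^2d\xi.$$

Since $h_j$ decreases geometrically, $\sum_jh_j^{-2\beta}\min\{1,h_j|\xi|\}^{2\beta+2}\le C|\xi|^{2\beta}$. Also $|A_j|\le C2^{jd}$, and $b=g$ on $A_j$ for $j>J$. By Cauchy–Schwarz and (6),

$$\|b\|_1\le C\sum_{j\le J}r_jh_j^{-\beta}\|b\|_{L^2(A_j)}+C\epsilon2^{-Jk}\le C\epsilon r.\tag{7}$$

**Step 3: the noise.** Let $Z(x)=l_2^{-1}\sum_iY_iK_x(X_i)-KD(x)$ and $U=|Z|+|g_0|+|Kg_0|$. Since $\hat D-D=Z-b-g_0+Kg_0$, we have $|\hat D-D|\le|b|+U$.

For $x\in A_j$ with $j\le J$, let $\bar G(x)$ be the average of $G$ over the window $x+h_j\Sigma_x[0,1]^d$. Put $\bar G=0$ elsewhere. A point $y$ in this window has $|y|\ge|x|$ and $|y-x|\le\sqrt d$. Hence $\hat f(y)\le C\hat f(x)$ and $\omega(y)\asymp\omega(x)$. By Fubini's theorem, $\Gamma_j=\int_{A_j}(G+\bar G)$ satisfies

$$\sum_j2^{jk}\Gamma_j\le C(\epsilon+\Lambda^2).\tag{8}$$

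Put

$$\nu_j=\frac{1\{j\le J\}}{lh_j^d}+\Lambda^22^{-j(d+2)}.$$

On $A_j$, the variable $Z(x)$ is a sum of independent centered terms bounded by $C\nu_j$. By (6), its variance $V$ is at most $C\nu_j(\hat f+\bar G)$. Expanding the fourth power gives $\mathbb EZ^4\le3V^2+C\nu_j^2V$. Moreover $|g_0|+|Kg_0|\le C\Lambda e^{|x|}\hat f\le C(\nu_j\hat f)^{1/2}$. Thus

$$\tau:=(\mathbb EU^4)^{1/4}\le C(\tau_0+\tau_1),\qquad\tau_0=(\nu_j\hat f)^{1/2},\qquad\tau_1=(\nu_j\bar G)^{1/2}+\nu_j.$$

**Step 4: from noise to excess error.** Let $a=|D_{\hat\theta}|=\hat f\tanh(s|x_1|)$. Where the predicted sign is wrong, $|D|\le|b|+U$. At such a point, either $|D|\le2|b|$, or $|D|\le2U$ and $a\le|D|+|g|+|g_0|\le G+3U$. Consequently

$$\mathcal E\le2\|b\|_1+2\int U\big(1\{a\le2G\}+1\{a\le6U\}\big).$$

We have $\mathbb E[U1\{a\le6U\}]\le\min\{\tau,36\tau^3/a^2\}$. Considering the cases $\tau_1\ge\tau_0$ and $\tau_1<\tau_0$, the expected integrand is at most $C(\tau_1+H)$, where

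$$H=\tau_0\big(1\{a\le2G\}+\min\{1,\tau_0/a\}^2\big).$$

With $M_j=2^{jd}\nu_j$, we claim that

$$\int_{A_j}(\tau_1+H)\le C\big(M_j+\sqrt{M_j\Gamma_j}\big).\tag{9}$$

For $\tau_1$ this is Cauchy–Schwarz. Where $|x_1|>1$ we have $a\ge c\hat f$, so $H\le C(\sqrt{\nu_jG}+\nu_j)$ and the same argument applies.

In the strip $|x_1|\le1$, fix the other coordinates $x'$ and put $\varphi=\phi(x')$, or $\varphi=1$ if $d=1$. On this segment $\hat f\asymp\varphi$ and $a\ge c\varphi|x_1|$. The second term of $H$ integrates along it to at most

$$C\sqrt{\nu_j\varphi}\int_{\mathbb R}\min\{1,\nu_j/(\varphi t^2)\}\,dt\le C\nu_j.$$

Let $E$ be the part of the segment in $A_j\cap\{a\le2G\}$. Then $\int_EG\,dx_1\ge c\varphi\int_E|x_1|\,dx_1\ge c\varphi|E|^2$. So the first term of $H$ integrates to at most $C\sqrt{\nu_j\varphi}\,|E|\le C(\nu_j\int_EG\,dx_1)^{1/2}$.

The projection of $A_j$ onto $x'$ has measure at most $C2^{j(d-1)}$. Integrating over it and using Cauchy–Schwarz proves (9).

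**Step 5: summation.** By the definition of $h_j$, we have $M_j\le3\epsilon2^{jk}r_j^2\,1\{j\le J\}+\Lambda^24^{-j}$. Since $\sum_{j\le J}2^{jk}r_j\le C$,

$$\sum_jM_j\le C(\epsilon r+\Lambda^2),\qquad\sum_j2^{-jk}M_j\le C(\epsilon r^2+\Lambda^2).$$

By (7)–(9) and Cauchy–Schwarz, the conditional expected excess error is at most

$$C\Big(\epsilon r+\Lambda^2+\sqrt{(\epsilon r^2+\Lambda^2)(\epsilon+\Lambda^2)}\Big).$$

Finally $\mathbb E\Lambda^2\le C\epsilon r^2$. One more application of Cauchy–Schwarz gives $\mathbb E\,\mathcal E\le C\epsilon r$. ∎

### A.6 Lower bound in Theorem 2.6

The class contains the exact models, so A.3 supplies the term $\bar\Phi(s\sqrt l)$. For the term $1/(l+u)$, take $v=e_1$ and the two centers $0$ and $(l+u)^{-1/2}e_1$. The data laws have divergence at most $1/2$. The integral in Lemma A.3(i), taken between the two decision boundaries, is at least $c/(l+u)$. It remains to obtain $\epsilon r(N)$.

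**Placing the Gaussians.** Let $\epsilon'=c_0\epsilon$, where the small constant $c_0\le1$ is chosen last. Define $T>0$ by $(2\pi)^{-d/2}e^{-T^2/2}=\epsilon'$. For small $\epsilon_0$ we have $T\ge s+1$. Take $v=e_1$ and $m=-(T-s-1)e_1$. Then $f_i\ge\epsilon'$ on the unit ball.

If $x_1\ge2s+2$, the first coordinate of $x-\theta_i$ is $T+y$ with $y\ge x_1-2s-1\ge1$. There

$$f_i(x)=\epsilon'\exp(-Ty-y^2/2-|x'|^2/2).$$

The factor $e^{-Ty}$ absorbs any fixed power of $T+y$. So each derivative of $f_i$ is $O(\epsilon'e^{-|x|})$ on this halfspace. Let $\chi(x_1)\in[0,1]$ be smooth, zero for $x_1\le2s+2$ and one for $x_1\ge2s+3$. It follows that $\|\chi f_i\|_*\le C\epsilon'$.

**A family of perturbations.** Let $B=[2s+4,2s+5]\times[0,1]^{d-1}$. Its dilates $2^jB$ are disjoint. Fix three smooth, compactly supported functions:

- a probability density $\zeta$ supported in the unit ball;
- a function $\zeta_1\ge0$ equal to one on $B$;
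- a nonzero $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$.

For weights $\pi_j\ge0$ with $\sum\pi_j\le1$ and a small constant $\lambda\le1$, put

$$\rho_j=\lambda\epsilon'\pi_j2^{-j(k+d)},\qquad\rho(x)=\sum_j\rho_j\zeta_1(2^{-j}x).$$

Pack $\lfloor2^j/h_j\rfloor^d$ cubes $Q=x_Q+h_j[0,1]^d$ into $2^jB$. For heights $0\le a_j\le\rho_j$ and signs $\sigma_Q$, let

$$\Psi_j(x)=a_j\sum_Q\sigma_Q\psi((x-x_Q)/h_j),\qquad\Psi=\sum_j\Psi_j.$$

With $c_i=\int\rho-\int\chi f_i$, define

$$p_1=(1-\chi)f_1-c_1\zeta+\rho+\Psi,\qquad p_2=(1-\chi)f_2-c_2\zeta+\rho-\Psi.\tag{10}$$

Both integrate to one. They are nonnegative, because $|\Psi|\le\rho$ and $c_i\zeta\le C\lambda\epsilon'\le f_i$ on the unit ball. The marginal does not depend on the signs. On $2^jB$ we have $D=\Psi_j$ and $p\ge\rho_j$. By scaling, $\|\rho\|_*\le C\epsilon'$, and so

$$\|p_i-f_i\|_*\le C\epsilon'+\|\Psi\|_{H^\beta}.$$

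**Choosing the scales.** Let $I=\{0\}$ if $k>k_*$, let $I=\{J\}$ if $k<k_*$, and let $I=\{0,\dots,\lfloor J/2\rfloor\}$ if $k=k_*$. In each case

$$|I|^{1/2}2^{jk}r_j\le C\quad(j\in I),\qquad|I|^{-1/2}\sum_{j\in I}r_j\asymp r(N).$$

In the critical case, the first bound uses $2^{jk}r_j\le2^{-Jk/2}$.

For $j\in I$ set $\pi_j=1/|I|$ and $a_j=\lambda'\lambda\epsilon'|I|^{-1/2}2^{-jd}r_j$. Set both to zero for other $j$. For a small constant $\lambda'$ we have $a_j\le\rho_j$. Each bump also meets the condition of Lemma A.3(ii), since

$$l\,a_j^2h_j^d/\rho_j=\lambda'^2\lambda\,l\epsilon'/N\le1/8.$$

For integer $q\ge0$, disjointness of the supports gives $\|\Psi_j\|_{H^q}\le C_qa_j2^{jd/2}h_j^{-q}$. Interpolation extends this to real $q\ge0$. For $i\le j$ in $I$,

$$|\langle\Psi_i,\Psi_j\rangle_{H^\beta}|\le\|\Psi_i\|_{H^{2\beta}}\|\Psi_j\|_2\le C\epsilon'^2|I|^{-1}(h_j/h_i)^\beta.$$

If $|I|>1$, then $k>0$ and these ratios decay geometrically in $j-i$. Hence $\|\Psi\|_{H^\beta}\le C\epsilon'$. For small $c_0$ the whole family lies in $\mathcal S_{\beta,k}(\epsilon)$. Lemma A.3(ii) gives

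$$\mathcal R\ge c\sum_{j\in I}a_j2^{jd}\ge c\,\epsilon\,r(N).\qquad∎$$

### A.7 Proof of Proposition 2.5

(a) The difference $g=p_i-f_i$ has integral zero and $g\ge-f_i$. So $\|g\|_1\le2\int\min\{f_i,|g|\}$. Apply Cauchy–Schwarz on the ball of radius $2\sqrt{\log(1/\epsilon)}$ about $\theta_i$, and the Gaussian tail bound outside it. This gives $\|g\|_1\le C\epsilon\log^{d/4}(1/\epsilon)$, and Theorem 2.3 supplies the upper bound.

The first two terms of the lower bound follow as in A.6. For the third, put $R=\sqrt{\log(1/\epsilon)}$ and modify (10) as follows. Take $m=0$ and a single large $j$, with cubes of side one and $a_j=\rho_j=c\epsilon R^{d/2}2^{-jd}$. Replace $\zeta$ by $R^{-d}\zeta(\cdot/R)$ and $\chi$ by $\chi(2^{-j}\cdot)$.

As $j\to\infty$, the $H^\beta$ norms of $\rho$, $\Psi$ and $\chi f_i$ tend to zero, as do $\int\chi f_i$ and $l\rho_j$. For small $c$, the term $c_i\zeta$ has $H^\beta$ and $L^\infty$ norms at most $\epsilon/2$. On its support $f_i\ge\epsilon$, provided $\epsilon_0$ is small. For large $j$ we thus obtain densities in $\mathcal H_\beta(\epsilon)$. Lemma A.3(ii) gives $\mathcal R\ge c'\epsilon R^{d/2}$.

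(b) The argument follows the slow-rate constructions of [6, 1]. Choose $l_1<l_2<\cdots$ with $t_{l_i}\le4^{-i}$. In (10), take $k=0$, cubes of side one, $\pi_{j_i}=2^{-i}$ and $a_{j_i}=\rho_{j_i}$, with all other weights zero. Choose $j_1<j_2<\cdots$ so large that $l_i\rho_{j_i}\le1/8$.

The series converge in every $H^q$, with norms at most $C_q\epsilon'$. So for small $c_0$, every choice of signs gives $C^\infty$ densities in $\mathcal S_{\beta,0}(\epsilon)$.

Let $V_i(\sigma)\in[0,1]$ be the expected loss on $2^{j_i}B$ at sample size $l_i$, divided by $\|\Psi_{j_i}\|_1\asymp\epsilon2^{-i}$. Lemma A.3(ii) gives $\mathbb E_\sigma V_i\ge1/4$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_iV_i(\sigma)\ge1/4$. For this $\sigma$, we have $\mathbb E\,\mathcal E/t_{l_i}\ge c\epsilon2^i$ for infinitely many $i$. ∎
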